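\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{On supporting functionals and the communication cost
of entanglement dilution for two-qubit states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preparing $n$ copies of a partially entangled pure state from Bell pairs takes
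of order $\sqrt n$ bits of classical communication. We find the corresponding
exponent for every two-qubit state $\rho$ that is neither separable nor maximally
entangled. We assume free shared randomness, a sufficiently small fixed error and
entanglement consumption $nE_F(\rho)+O(\sqrt n)$, where $E_F$ is the Entanglement
of Formation.

The exponent is decided by the supporting affine functionals
$\sigma\mapsto\mathrm{Tr}\Lambda\sigma$ for $E_F$ at $\rho$. If no such $\Lambda$
commutes with $\rho$, the cost is of order $\sqrt n$, and the lower bound persists
at entanglement rates slightly above $E_F(\rho)$. This covers almost all entangled
two-qubit states and all those without a supporting functional, such as the example
of Holevo and Shirokov. If some such $\Lambda$ commutes with $\rho$, as for Werner
states, the cost lies between constant multiples of $n^{1/4}/\ln n$ and $n^{1/4}$.
The lower bounds come from a stability theorem for the two-qubit additivity of
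$E_F$, whose proof uses an entropy inequality of Adesso and Fang.
\end{abstract}

\section{Introduction}

The Entanglement of Formation (EoF) of a state $\rho$ of a finite-dimensional
system $AB$ is
\[
E_F(\rho)=\min_{\sum_kq_k\psi_k=\rho}\sum_kq_kS([\psi_k]_A),
\]
where $\{q_k,\psi_k\}$ runs over ensembles of pure states \cite{BDSW}. We call a
Hermitian operator $\Lambda$ on $\HH_{AB}$ a \emph{supporting functional} for the
EoF at $\rho$ if
\begin{equation}\label{supp}
\Tr\Lambda\rho=E_F(\rho)\quad\textrm{and}\quad
\langle\psi|\Lambda|\psi\rangle\le S(\psi_A)\ \textrm{ for all unit vectors }\psi .
\end{equation}
Holevo and Shirokov \cite{HS} discovered that such an operator need not exist. They
considered the two-qubit states
\begin{equation}\label{rhot}
\rho_t=\frac{1-t}{2}\bigl(|\Phi^+\rangle\langle\Phi^+|+|01\rangle\langle01|\bigr)
+t\,|10\rangle\langle10|,\qquad |\Phi^+\rangle=\frac{|00\rangle+|11\rangle}{\sqrt2},
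\end{equation}
and showed that $E_F(\rho_0)-E_F(\rho_t)$ is of order $\sqrt t$, which rules out
(\ref{supp}) at $\rho_0$. Song and Zong \cite{SZ} then found all two-qubit states
without a supporting functional. We show that supporting functionals, and their
absence, control an operational quantity: the classical communication needed to
prepare the state.

The entanglement needed to prepare $\rho^{\otimes n}$ by local operations and
classical communication is given by the regularized EoF \cite{HHT}. For two qubits
the regularization was recently shown to be unnecessary \cite{Dong,Lin}; see also
\cite{Tang,AF}. The other resource, communication, is well understood for pure
states. Lo and Popescu \cite{LP} showed that $O(\sqrt n)$ bits suffice, with
entanglement consumption $nS(\psi_A)+O(\sqrt n)$. Harrow and Lo \cite{HL} and Hayden
and Winter \cite{HW} proved that the order $\sqrt n$ is necessary unless the Schmidt
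spectrum is flat.

If shared randomness is free,\footnote{Without it the parties must also pay for
classical correlations, and the rate at sublinear communication is the regularized
entanglement of purification \cite{THLD}.} the upper bound passes to mixed states:
the parties sample from an optimal ensemble. The lower bound does not. It rests on
the spread of the Schmidt spectrum of the target vector, and a mixed state has no
distinguished target vector. The parties may use any ensemble of $\rho^{\otimes n}$,
including vectors that entangle the copies with each other and with discarded
ancillas.

Our main result (Theorem \ref{main}) is that, for two qubits, \emph{the exponent of
the communication cost is $1/4$ if some supporting functional commutes with $\rho$,
and $1/2$ otherwise}. Here $\rho$ is neither separable nor maximally entangled, the
error is small and fixed, and the entanglement consumption is
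$nE_F(\rho)+O(\sqrt n)$. Along the family (\ref{rhot}) the exponent is $1/4$ for
$0<t<1/9$ and jumps to $1/2$ at $t=0$, where the supporting functional disappears.

The commutator enters for a simple reason. Put $K_\psi=-\ln\psi_A$. Cutting the
spectrum of $K_\psi$ into windows of width $L$ has the same effect as applying
$e^{\ii sK_\psi}$ for a random time $s$ of order $1/L$. On the members of an optimal
ensemble this rotation agrees with $e^{\ii s\Lambda}$ to first order. So the average
state moves by $O(s^2)$ instead of $O(s)$ when $[\Lambda,\rho]=0$. This gives the
upper bounds, in all finite dimensions (Section 3).

Most of the work is to show that no other protocol does better. In Section 4 we
prove a stability theorem for two-qubit additivity. It implies that in a nearly
optimal vector a typical pair becomes almost pure once the preceding pairs are
measured. In Section 5 we show that each party can read off this pure state locally
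from the \emph{following} pairs. This lets us control the Schmidt spectrum of the
unmeasured vector on scales much finer than its excess entanglement. The lower
bounds follow in Section 6.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional and logarithms are natural, so a Bell pair
has entanglement $\ln2$. A unit vector and its projector are denoted by the same
letter. We identify a bipartite vector with its matrix of coefficients $X$ and put
$E(X)=\|X\|_2^2\,S(XX^*/\|X\|_2^2)$, $E(0)=0$. The Pauli matrices are
$\sigma_1,\sigma_2,\sigma_3$. The constants implied by $\lesssim$ and, in Sections
4--6, by $O(\cdot)$ depend only on $\rho$. In particular, they do not depend on $n$,
on the error or on the dimensions of ancillas.

For a two-qubit unit vector $E(x)=\mathcal E(2|\det x|)$, where
$\mathcal E(C)=h\bigl(\frac{1+\lambda}2\bigr)$, $\lambda=\sqrt{1-C^2}$ and $h$ is the
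binary entropy. Wootters' formula \cite{W} is $E_F(\rho)=\mathcal E(C(\rho))$, where
the concurrence $C(\rho)$ is the convex roof of $2|\det x|$. Differentiation gives
\begin{equation}\label{deriv}
\mathcal E'(C)=\frac C\lambda\artanh\lambda,\qquad
\mathcal E''(C)=\frac{\artanh\lambda-\lambda}{\lambda^3}\ge\frac13 .
\end{equation}

We use the standard entropy inequalities and Uhlmann's theorem \cite{Wilde}. The
fidelity $\|\sqrt{\tau_0}\sqrt{\tau_1}\|_1$ is attained by a measurement in some
orthonormal basis \cite{FC}. If one of two systems has bounded dimension, their
mutual information is uniformly continuous, whatever the dimension of the other
\cite{AlF}. The only recent result we need is the following inequality of Adesso and
Fang \cite[Theorem 2]{AF}. If $X=(X_{jk})$ is a block matrix with two block rows and
$x$ is the scalar matrix with entries $\|X_{jk}\|_2$, then
\begin{equation}\label{AF}
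E(X)\ge E(x)+\sum_{j,k}E(X_{jk}).
\end{equation}
We use it only with two block columns.

Let $K_\psi=-\ln\psi_A$, set to zero on the kernel of $\psi_A$. A unit vector with
$\langle\psi|\Lambda|\psi\rangle=E(\psi)$ is called a \emph{contact vector} of
$\Lambda$. If (\ref{supp}) holds, all members of an optimal ensemble of $\rho$ are
contact vectors. They satisfy the usual stationarity condition.

\begin{lemma}\label{EL}
If $\psi$ is a contact vector of a supporting functional $\Lambda$, then
$K_\psi\psi=\Lambda\psi$.
\end{lemma}

\begin{proof}
Let $\tau=(1-u)\psi_A+uI/\dim\HH_A$. The operator $G=-\ln\tau\otimes I-\Lambda$ is
positive, since $E(\phi)\le-\Tr\phi_A\ln\tau$ for all unit $\phi$. Hence
$\|G\psi\|^2\le\|G\|\langle\psi|G|\psi\rangle=O(u\ln(1/u))$. Let $u\to0$.
\end{proof}

\section{Criterion for the order of the communication cost}

In a \emph{dilution protocol} Alice and Bob start with $q$ Bell pairs and unlimited
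shared randomness. They apply local operations and exchange at most $c$ bits in
total, in any number of rounds. Let $c_n(\eps,\Delta)$ be the least $c$ for which a
protocol with
\[
q\ln2\le nE_F(\rho)+\Delta
\]
produces a state $\omega$ with $\frac12\|\omega-\rho^{\otimes n}\|_1\le\eps$. If
there is no such protocol, put $c_n(\eps,\Delta)=+\infty$. This quantity is
nonincreasing in $\eps$ and in $\Delta$.

\begin{theorem}\label{main}
Let $\rho$ be a two-qubit state with $0<C(\rho)<1$. There are
$\eps_0,\gamma,\delta>0$, and for each $\eps\in(0,\eps_0]$ there is $R<+\infty$, such
that the following holds for all large $n$.\smallskip

\emph{A)} If no supporting functional for the EoF at $\rho$ commutes with $\rho$ (in
particular, if there is none), then
\[
\gamma\sqrt n\le c_n(\eps,\delta n)\le c_n(\eps,R\sqrt n)\le R\sqrt n .
\]

\emph{B)} If some supporting functional for the EoF at $\rho$ commutes with $\rho$,
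then
\[
\gamma\,\frac{n^{1/4}}{\ln n}\le c_n(\eps,R\sqrt n)\le R\,n^{1/4}.
\]
Moreover, in this case, for all $\Delta\ge0$,
\begin{equation}\label{trade}
\bigl(c_n(\eps,\Delta)+1\bigr)^2\,\bigl(\Delta+\sqrt n\ln n\bigr)\ge\frac{\gamma n}{\ln n}.
\end{equation}
\end{theorem}

The remaining two-qubit states, separable or maximally entangled, need no
communication. The lower bounds are proved in Section 6. The upper bounds are a
special case of the next proposition. Its proof combines Lemma \ref{EL} with the
method of \cite{LP} and with a decomposition into vectors of small spread, an idea
also used in \cite{CH}.

\begin{proposition}\label{upper}
Let $\rho$ be a state of any finite-dimensional system $AB$. Put $p=2$ if a
supporting functional at $\rho$ commutes with $\rho$, and $p=1$ otherwise. For each
$\eps\in(0,1)$ there is $R$ such that $c_n(\eps,R\sqrt n)\le Rn^{1/(2p)}$ for all $n$.
\end{proposition}

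\begin{proof}
Take a finite optimal ensemble $\{q_k,\psi_k\}$ and put
$\Theta_s=\sum_k\sqrt{q_k}\,e^{\ii sK_{\psi_k}}\psi_k\otimes|k\rangle$. Let $\tau_s$
be the marginal of $\Theta_s$ on $AB$. Clearly $\|\Theta_s-\Theta_0\|\lesssim|s|$. If
$p=2$, then $e^{\ii s\Lambda}\Theta_0$ purifies $\rho$, and
$\|\Theta_s-e^{\ii s\Lambda}\Theta_0\|\lesssim s^2$ by Lemma \ref{EL}. In both cases
\begin{equation}\label{move}
\|\tau_s^{\otimes n}-\rho^{\otimes n}\|_1\lesssim\sqrt n\,|s|^p .
\end{equation}

The shared randomness selects three things. The first is a vector
$\Psi=\psi_{k_1}\otimes\dots\otimes\psi_{k_n}$ with independent indices. The second
is a partition of $\mathbb R$ into intervals of length $L$, with uniformly
distributed offset. The third is an interval $J$ of this partition, chosen with
probability $\|P_J\Psi\|^2$, where $P_J$ is the spectral projector of $K_\Psi$. The
target is the normalized vector $P_J\Psi$. Two numbers at distance $u$ fall into the
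same interval with probability
\[
(1-u/L)_+=\int e^{\ii su}\mu(ds),\qquad\mu(ds)=\frac{1-\cos Ls}{\pi Ls^2}\,ds .
\]
So the average target is $\int\tau_s^{\otimes n}\mu(ds)$. Since
$\mu\{|s|>u\}\le2/(Lu)$, by (\ref{move}) it is within $\eps$ of $\rho^{\otimes n}$
when $L=R_1n^{1/(2p)}$ and $R_1$ is large. By Chebyshev's inequality, except with
probability $\eps$, the interval $J$ lies below $nE_F(\rho)+R_2\sqrt n$. Then the
Schmidt rank $N$ of the target satisfies $\ln N\le nE_F(\rho)+R_2\sqrt n$.

The squared Schmidt coefficients of the target satisfy
$\lambda_1\ge\dots\ge\lambda_N\ge e^{-L}\lambda_1$. Let $N_0$ be the largest power of
two not exceeding $\max\{1,\eps^2/\lambda_1\}$. Pad the sequence with zeros, split it
into consecutive blocks of length $N_0$, and replace each entry by the minimum of its
block. This removes weight at most $(N_0-1)\lambda_1\le\eps^2$. Up to local
isometries and normalization, the resulting vector is the product of $\log_2N_0$ Bell
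pairs and a vector of Schmidt rank at most $N/N_0\le2e^L/\eps^2$. Alice prepares the
latter and teleports half of it. This takes at most $\log_2N+1$ Bell pairs in all and
$2\log_2(4e^L/\eps^2)$ bits. The total error is at most $3\eps$, and it remains to
rescale $\eps$.
\end{proof}

\section{Stability of two-qubit additivity}

From now on $\rho$ is a two-qubit state with $C=C(\rho)\in(0,1)$. Put
\[
W_0=|00\rangle\langle11|+|11\rangle\langle00|,\qquad
W_r=W_0-r^2|01\rangle\langle01|-r^{-2}|10\rangle\langle10|\quad(r>0).
\]
With $D=\operatorname{diag}(r,1/r)$ we have
\begin{equation}\label{Wr}
\langle x|W_r|x\rangle=|\Tr Dx|^2-\|Dx\|_2^2\le\|Dx\|_1^2-\|Dx\|_2^2=2|\det x| .
\end{equation}
The next lemma is a version of the filtering normal form of \cite{VDD}; compare
\cite{SZ}.

\begin{lemma}\label{normal}
In suitable local bases one of the following cases occurs:\smallskip

\emph{(I)} $\Tr W_r\rho=C$ for some $r>0$;\smallskip

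\emph{(II)} $\Tr W_0\rho=C$, $\;\rho|10\rangle=0$ and $\langle01|\rho|01\rangle>0$.
\end{lemma}

\begin{proof}
Let $\rho$ have full rank. By \cite{W}, $\rho=\sum_{k=0}^3|y_k\rangle\langle y_k|$,
where the $y_k$ are orthogonal for the quadratic form $\det$, $\det y_0>0$,
$\det y_k<0$ for $k\ge1$ and $\sum_k2\det y_k=C$. Real multiples of
$I,\sigma_1,\sigma_2,\sigma_3$ have the same Gram matrix. Every special orthogonal
transformation of the form $\det$ is $x\mapsto UxV^*$ with $U,V\in SL_2(\mathbb C)$.
So, after a possible change of sign of $y_3$, there are such $U,V$ for which all
$Uy_kV^*$ are Hermitian. Then all $V^{-1}Uy_k$ are Hermitian. By the singular value
decomposition we may choose local bases in which $V^{-1}U=D$. For Hermitian $Dy$ we
have $\langle y|W_r|y\rangle=2\det y$, so (I) holds. We may take $r\le1$.

In general, approximate $\rho$ by full-rank states and pass to a subsequence along
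which the bases and the numbers $r$ converge. A positive limit of $r$ gives (I). If
the limit is zero, then $\rho|10\rangle=0$ and $\Tr W_0\rho\ge C$. Equality holds
because $\langle x|W_0|x\rangle\le2|\det x|$ for triangular $x$. This gives (II),
unless $\rho|01\rangle=0$, and then (I) holds with $r=1$.
\end{proof}

Put $\HH_0=\HH_{AB}$ in case (I). Put $\HH_0=|10\rangle^\perp$ and $r=0$ in case
(II). Let
\[
\kappa=\mathcal E'(C),\qquad\Lambda=\bigl(\mathcal E(C)-\kappa C\bigr)I+\kappa W_r .
\]
Then $\Tr\Lambda\rho=E_F(\rho)$, and by (\ref{deriv}) every unit $x\in\HH_0$ satisfies
\begin{equation}\label{gap}
g(x)\doteq E(x)-\langle x|\Lambda|x\rangle\ge
\tfrac16\bigl(2|\det x|-C\bigr)^2+\kappa\bigl(2|\det x|-\langle x|W_r|x\rangle\bigr)\ge0 .
\end{equation}
Thus $\Lambda$ is a supporting functional in case (I). In case (II) it is one only on
the states supported by $\HH_0$.

Let $\Gamma$ be the set of pure states on $\HH_0$ with $g=0$. Up to a phase these are
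the unit $x$ with $2\det x=C$ such that $Dx\ge0$ in case (I), and such that $x$ is
upper triangular with positive diagonal in case (II). Such an $x$ is recovered
smoothly from $xx^*$, and also from $x^*x$, by a matrix square root in case (I) and
by the Cholesky factorization in case (II). Hence \emph{each of the maps
$\psi\mapsto\psi_A$ and $\psi\mapsto\psi_B$ is a diffeomorphism of $\Gamma$ onto the
sphere of qubit states with eigenvalues $p_\pm=(1\pm\sqrt{1-C^2})/2$.}

Let $\Psi\in\HH_0\otimes\HH_{A'B'}$ be a unit vector with marginal $\varrho$ on $AB$.
Entanglement always refers to the cut between Alice and Bob. For an orthonormal basis
$Y=\{|y\rangle\}$ of $\HH_{AB}$ define
\[
\LL_Y=E(\Psi)-\sum_yE(\langle y|\Psi\rangle),\qquad
\df(\Psi)=\max_Y\LL_Y-\Tr\Lambda\varrho .
\]
The inequality $\df(\Psi)\ge0$ is a form of the known two-qubit additivity theorem.
We need to know when it is almost an equality.

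\begin{theorem}\label{stab}
Let $u(\varrho)=1-\max_{\psi\in\Gamma}\langle\psi|\varrho|\psi\rangle$. We have
$\df(\Psi)\ge0$. In case \emph{(I)}, $u(\varrho)\lesssim\df(\Psi)$. In case
\emph{(II)}, $u(\varrho)\to0$ as $\df(\Psi)\to0$, uniformly in the dimensions of $A'$
and $B'$.
\end{theorem}

\begin{proof}[Proof in case \emph{(I)}]
Let $\dist$ be the trace distance between pure states. We first show that
\begin{equation}\label{dist}
\dist(x,\Gamma)^2\lesssim g(x).
\end{equation}
Choose the phase of $x$ so that $\Tr Dx\ge0$. Write $Dx=PU$ with $P=\sqrt{Dxx^*D}$ and
$U$ unitary. By (\ref{Wr}) and (\ref{gap}),
\[
\|Dx-P\|_2^2\le\|P\|\Tr P(2-U-U^*)\le2\bigl(\|Dx\|_1^2-(\Tr Dx)^2\bigr)\lesssim g(x).
\]
By (\ref{gap}), $xx^*$ is within $O(\sqrt{g(x)})$ of a state $\alpha$ with eigenvalues
$p_\pm$. So $x$ is within $O(\sqrt{g(x)})$ of $D^{-1}\sqrt{D\alpha D}\in\Gamma$. This
proves (\ref{dist}).

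Next we use the ensemble constructed in \cite{AF}, keeping a remainder term. Fix
$k\in\{1,2,3\}$ and write $\Psi=|e_0\rangle\Psi_0+|e_1\rangle\Psi_1$ in the eigenbasis
of $\sigma_k$ on $A$. Let $F$ be the fidelity of the unnormalized marginals of $\Psi_0$
and $\Psi_1$ on $B$. Apply (\ref{AF}) in a basis of $B$ that attains $F$. We get
$\max_Y\LL_Y\ge S(Q)$, where $Q$ is the qubit state with diagonal entries
$\|\Psi_0\|^2,\|\Psi_1\|^2$ and off-diagonal entries $F$.

By Uhlmann's theorem, $F=\max_V|\langle\Psi_0|V|\Psi_1\rangle|$ over unitaries $V$ on
$A'B'$. Measuring $A'B'$ in an eigenbasis of an optimal $V$ gives an ensemble
$\{q_l,\phi_l\}$ of $\varrho$ with $\sum_lq_l|\langle e_0|[\phi_l]_A|e_1\rangle|=F$.
Hence $Q=\sum_lq_lQ_l$, where $Q_l$ is $[\phi_l]_A$ with its off-diagonal entries
replaced by their moduli. Since $S(Q_l)=E(\phi_l)$, Pinsker's inequality gives
\begin{equation}\label{var}
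\df(\Psi)\ge\sum_lq_l\Bigl(g(\phi_l)+
\tfrac12\bigl|\Tr\sigma_k([\phi_l]_A-\varrho_A)\bigr|^2\Bigr).
\end{equation}

The ensemble in (\ref{var}) depends on $k$. To combine the three inequalities we use
the fact that a contact vector is projectively \emph{linear} in its marginal. Put
$N(\alpha)=\alpha+\frac C2D^{-2}$, whose trace $\beta$ is the same for all states
$\alpha$. For $x\in\Gamma$ with $Dx\ge0$, the Cayley--Hamilton identity for $Dx$ reads
$N(xx^*)=(\Tr Dx)\,xD^{-1}$. Consider the linear map into traceless matrices
\[
M(x)=\beta\,xD^{-1}-\Tr(xD^{-1})\,N(\varrho_A).
\]
On $\Gamma$ it equals $\Tr(xD^{-1})(xx^*-\varrho_A)$. So (\ref{dist}) and (\ref{var})
imply
\[
\sum_lq_l\,|\Tr\sigma_kM(\phi_l)|^2\lesssim\df(\Psi).
\]
The left side is the mean of a Hermitian form, so it is the same for all ensembles of
$\varrho$. Fix one of the three ensembles and sum over $k$ to get
$\sum_lq_l\|M(\phi_l)\|_2^2\lesssim\df(\Psi)$.

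For every $x$, the vector $x-\beta^{-1}M(x)D$ is a multiple of $N(\varrho_A)D$. Let
$\phi$ be the pure state given by this last matrix. Then
\[
\sum_lq_l\bigl(\dist(\phi_l,\phi)^2+\dist(\phi_l,\Gamma)^2\bigr)\lesssim\df(\Psi).
\]
Hence some $\psi\in\Gamma$ has $\dist(\phi,\psi)^2\lesssim\df(\Psi)$, and
$u(\varrho)\le\sum_lq_l\dist(\phi_l,\psi)^2\lesssim\df(\Psi)$.
\end{proof}

This argument degenerates as $r\to0$. In case (II) we need a remainder term in
(\ref{AF}) itself. Additivity for triangular supports was first proved in \cite{Tang}.

\begin{lemma}\label{tri}
Let $X$ be a $2\times2$ block matrix with $X_{10}=0$. Let the squared norms $a,b,d$ of
$X_{00},X_{01},X_{11}$ be positive with sum $1$. Put $\xi=X_{01}X_{01}^*/b$ and
$\xi'=X_{01}^*X_{01}/b$. Then the difference of the two sides of \eqref{AF} is at least
\[
\frac b{240}\Bigl(\|X_{00}X_{00}^*-a\xi\|_1^2+\|X_{11}^*X_{11}-d\xi'\|_1^2\Bigr).
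\]
\end{lemma}

\begin{proof}
By padding and continuity we may assume that the blocks are square and $Z=X_{01}$ is
invertible. Put $P=X_{00}X_{00}^*$, $P'=X_{11}^*X_{11}$ and
\[
f_t(P,P')=\ln\det\bigl(I+t(t+P)^{-1}Z(t+P')^{-1}Z^*\bigr).
\]
The Schur complement formula gives $\det(t+XX^*)=\det(t+P)\det(t+P')e^{f_t(P,P')}$.
Also, $\int_0^T\ln(1+u/t)\,dt=u\ln T+u-u\ln u+o(1)$ as $T\to\infty$. Equality holds in
(\ref{AF}) for the matrix $x\otimes Z/\sqrt b$, for which $P=a\xi$ and $P'=d\xi'$. So
the difference in question is
\begin{equation}\label{diff}
\int_0^\infty\bigl[f_t(P,P')-f_t(a\xi,d\xi')\bigr]dt .
\end{equation}

Put $N=(t+a\xi)^{-1/2}(t+P)(t+a\xi)^{-1/2}$, define $N'$ similarly from $P'$ and
$d\xi'$, and let $V=\sqrt t\,(t+a\xi)^{-1/2}Z(t+d\xi')^{-1/2}$. By the Cauchy--Binet
formula, $\det(I+N^{-s}VN'^{-s}V^*)$ is a sum of exponentials in $s$ with nonnegative
coefficients, so its logarithm is convex. Its tangent at $s=0$ shows that the integrand
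in (\ref{diff}) is at least
\[
-\Tr F_t(\xi)\ln N-\Tr F_t(\xi')\ln N',\qquad F_t(u)=\frac{tbu}{(t+au)(t+du)+tbu}.
\]
The two terms are treated alike, so we consider the first. Put $G=P-a\xi$,
$T_t=2t+P+a\xi$ and $H_t=F_t(\xi)(t+a\xi)^{-1}$. The inequality
$-\ln u\ge1-u+\frac{(u-1)^2}{2(u+1)}$ gives
\[
-\Tr F_t(\xi)\ln N\ge-\Tr H_tG+\tfrac12\Tr H_tGT_t^{-1}G .
\]
By scaling, $\int_0^\infty H_t\,dt$ is a multiple of the identity. Since $\Tr G=0$, the
linear term integrates to zero.

For $u\le t\le2u$ we have $F_t(u)/(t+au)\ge b/(24u)$. Thus $H_t\ge\frac b{24}\chi_t$,
where $\chi_t=\xi^{-1}\mathbf 1_{[t/2,t]}(\xi)$. Note that $\int\chi_t\,dt=I$ and
$\int t\chi_t\,dt=\frac32\xi$. Choose a unitary $U$ with $\Tr GU=\|G\|_1$. By the
Cauchy--Schwarz inequality,
\[
\|G\|_1^2=\Bigl(\int\Tr\chi_tGU\,dt\Bigr)^2\le
\int\Tr\chi_tGT_t^{-1}G\,dt\int\Tr\chi_tU^*T_tU\,dt .
\]
The last integral equals $3+2a\le5$, which proves the lemma.
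\end{proof}

\begin{proof}[Proof of Theorem \ref{stab} in case \emph{(II)}]
Let $Y$ be the computational basis, $X_{jk}$ the blocks of $\Psi$ and $x$ the matrix of
their norms. Then
\begin{equation}\label{three}
\LL_Y-\Tr\Lambda\varrho=\bigl[\LL_Y-E(x)\bigr]+g(x)
+2\kappa\bigl[x_{00}x_{11}-\operatorname{Re}\Tr X_{00}^*X_{11}\bigr].
\end{equation}
All three terms are nonnegative, so $\df(\Psi)\ge0$.

Take a sequence of vectors with $\df(\Psi)\to0$ and $\varrho\to\varrho_*$. By
compactness it suffices to show that $\varrho_*\in\Gamma$. The three terms in
(\ref{three}) tend to zero. Hence $2x_{00}x_{11}\to C$, and the normalized blocks
$X_{00}$ and $X_{11}$ approach each other. If $\varrho_*$ is pure, it has concurrence
$C$ and $\Tr W_0\varrho_*=C$, so it lies in $\Gamma$. If $x_{01}\to0$, it is clearly
pure.

Otherwise Lemma \ref{tri} shows that the three normalized blocks have asymptotically
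equal marginals on $A'$, and also on $B'$. Writing $Y$ also for the measurement
outcome, we get $I(Y\!:\!A')\to0$ and $I(Y\!:\!B')\to0$. For any other basis $Y'$,
\[
I(Y'\!:\!A')-I(Y\!:\!A')=I(Y'\!:\!B')-I(Y\!:\!B')=\LL_{Y'}-\LL_Y\le\df(\Psi).
\]
So $I(Y'\!:\!A')\to0$ for every $Y'$. Finitely many rank-one projectors span the
operators on $\HH_{AB}$, so Pinsker's inequality gives
$\|\Psi_{ABA'}-\varrho\otimes\Psi_{A'}\|_1\to0$. By continuity $I(AB\!:\!A')\to0$, and
likewise $I(AB\!:\!B')\to0$. Since $\Psi$ is pure, these two quantities add up to
$2S(\varrho)$. Thus $\varrho_*$ is pure.
\end{proof}

\section{On the Schmidt spectrum of nearly optimal vectors}

Let $\Psi\in\HH_0^{\otimes n}\otimes\HH_{A'B'}$ be a unit vector with an invertible
coefficient matrix. Let $K=-\ln\Psi_{A^nA'}$, and let $\bar\varrho$ be the average of
the $n$ one-pair marginals of $\Psi$. We write
\[
\langle G\rangle=\langle\Psi|G|\Psi\rangle,\qquad
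\|G\|_\Psi=\|G\Psi\|+\|G^*\Psi\|.
\]
Our aim is to bound the characteristic function
$\varphi(t)=\langle e^{\ii tK}\rangle$ in terms of the \emph{excess}
\[
e(\Psi)=E(\Psi)-n\Tr\Lambda\bar\varrho .
\]

Measure the pairs one after another, each in a basis that maximizes $\LL_Y$ for the
current vector. Let $Y_{<i}$ be the first $i-1$ outcomes and $\varrho_i$ the state of
the $i$-th pair given $Y_{<i}$. Let $\psi_i\in\Gamma$ attain the maximum in
$u(\varrho_i)$. Put $\A_i=A_{i+1}\dots A_nA'$, $\B_i=B_{i+1}\dots B_nB'$ and
\[
\theta_i=\EE\,u(\varrho_i)+I(A_i\!:\!Y_{<i}|\A_i)+I(B_i\!:\!Y_{<i}|\B_i),\qquad
\theta=\frac1n\sum_i\theta_i .
\]

\begin{lemma}\label{theta}
We have $e(\Psi)\ge0$, and $\theta\to0$ as $e(\Psi)/n\to0$, uniformly in $n$ and in
the ancillas. In case \emph{(I)}, $\theta\lesssim(e(\Psi)+1)\,n^{-1}\ln n$ for $n\ge2$.
\end{lemma}

\begin{proof}
The entanglement losses telescope. So the expected deficits $\df$ of the $n$ successive
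vectors add up to at most $e(\Psi)$. By Theorem \ref{stab}, the average
$\bar u=\frac1n\sum_i\EE u(\varrho_i)$ is $O(e(\Psi)/n)$ in case (I). In case (II),
for every $\zeta>0$ there is $c_\zeta$ with $u\le\zeta+c_\zeta\df$. Hence $\bar u\to0$
as $e(\Psi)/n\to0$.

By the chain rule, $\sum_iS(A_i|\A_i)\le E(\Psi)$. By weak monotonicity,
\[
S(A_i|\A_iY_{<i})\ge\EE\bigl[S([\varrho_i]_B)-S(\varrho_i)\bigr]
\ge\EE\bigl[\Tr\Lambda\varrho_i-S(\varrho_i)\bigr].
\]
Since $S(\varrho)\le h(u(\varrho))+u(\varrho)\ln3$, we get
\[
\frac1n\sum_iI(A_i\!:\!Y_{<i}|\A_i)\le\frac{e(\Psi)}n+h(\bar u)+\bar u\ln3 .
\]
The same bound holds for Bob. Finally, $h(\bar u)\lesssim(\bar u+1/n)\ln n$.
\end{proof}

The outcomes $y$ of $Y_{<i}$ correspond to orthogonal projectors $\Pi_y$ on the first
$i-1$ pairs. We identify a function $G(y)$, with values in operators on the remaining
systems, with the operator $\sum_y\Pi_y\otimes G(y)$. In particular, $\psi_i$ becomes a
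projector $P_i$ with $\|(I-P_i)\Psi\|^2\le\theta_i$.

Let $\xi(y)$ act on the $i$-th pair, with $\langle\psi_i|\xi|\psi_i\rangle=0$, and let
$G(y)$ act on $\A_i$. Writing $\xi=\xi(I-P_i)+(I-P_i)\xi P_i$, we obtain
\begin{equation}\label{star}
|\langle G\xi\rangle|\le\sqrt{\theta_i}\,\|\xi\|\,\|G\|_\Psi .
\end{equation}

The state $\psi_i$ was defined by joint measurements of the earlier pairs. The next
lemma says that each party can find it alone from the later ones.

\begin{lemma}\label{lift}
Fix a smooth function $f$ on $\Gamma$. There is an operator $\hat f$ on $\A_i$,
independent of $Y_{<i}$, such that $\|\hat f\|\lesssim1$ and
$\|\hat f-f(\psi_i)\|_\Psi\lesssim\sqrt{\theta_i}$. The same holds for
$\B_i$.\footnote{Here the constants depend also on $f$. Only finitely many functions,
determined by $\rho$, will be used.}
\end{lemma}

\begin{proof}
Fix $k$ and put $m=m_k=\frac12\langle\psi_i|\sigma_k\otimes I|\psi_i\rangle$. Let
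$\varpi$ be the classical-quantum state of $Y_{<i}A_i\A_i$. Put $\tau=\Tr_{A_i}\varpi$
and $\eta=\frac12\Tr_{A_i}\sigma_k\varpi$, so that $-\tau/2\le\eta\le\tau/2$. A bar
denotes the marginal on $\A_i$. Measure $A_i$ with the POVM $\frac12(I\pm\sigma_k/2)$
and call the outcome $Z$. Then
\[
\theta_i\ge I(Z\!:\!Y_{<i}|\A_i)=
\frac12\sum_\pm\bigl[D(\tau\pm\eta\|\tau)-D(\bar\tau\pm\bar\eta\|\bar\tau)\bigr],
\]
where $D(\cdot\|\cdot)$ is the relative entropy. Both brackets are nonnegative.

We use the representation (cf.\ \cite{LR})
\[
D(\tau+\eta\|\tau)-\Tr\eta=\int_0^1(1-s)\Tr\eta\,J_s^{-1}(\eta)\,ds,\qquad
J_s(G)=(1-s)\tau G+sG(\tau+\eta).
\]
It reduces to the scalar case by the spectral decompositions of $\tau$ and $\tau+\eta$.
Give the functions $G(y)$, with values in operators on $\A_i$, the inner product
$(G',G)_s=\Tr G'^*J_s(G)$, modulo null vectors. Let $G_1$ represent the functional
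$G\mapsto\Tr\eta G$. Let $G_0$ be its orthogonal projection onto the constant
functions. The integrands for $(\tau,\eta)$ and $(\bar\tau,\bar\eta)$ then differ by
$(1-s)\|G_1-G_0\|_s^2$. So there is $s\in[\frac14,\frac12]$ with
$\|G_1-G_0\|_s^2\le16\theta_i$. For such $s$, the seminorms $\|\cdot\|_s$ and
$\|\cdot\|_\Psi$ are equivalent up to absolute constants.

Put $\mu=m/(1+sm)$, a scalar function of $Y_{<i}$. For every $G$,
\[
(G_1-\mu,G)_s=\Tr\frac{\eta-m\tau}{1+sm}\,G
=\Bigl\langle G\,\frac{\sigma_k/2-m}{1+sm}\Bigr\rangle .
\]
By (\ref{star}), $\|G_1-\mu\|_s\lesssim\sqrt{\theta_i}$. Hence
$\|G_0-\mu\|_\Psi\lesssim\sqrt{\theta_i}$, and the same holds for the Hermitian part of
$G_0$, which commutes with $\mu$. Apply to both operators a Lipschitz function that
equals $u/(1-su)$ on $[-1,1]$. This gives a Hermitian operator $\hat m_k$ on $\A_i$
with $\|(\hat m_k-m_k)\Psi\|\lesssim\sqrt{\theta_i}$.

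Since $\psi\mapsto\psi_A$ is a diffeomorphism onto a sphere, we can write
$f(\psi_i)=\int_{\mathbb R^3}\tilde f(u)e^{\ii\sum_ku_km_k}du$ with a rapidly decreasing
$\tilde f$. Put
\[
\hat f=\int\tilde f(u)\,e^{\ii u_1\hat m_1}e^{\ii u_2\hat m_2}e^{\ii u_3\hat m_3}\,du .
\]
In $\hat f\Psi$ and in $\hat f^*\Psi$, replace the exponentials by $e^{\pm\ii u_km_k}$
one at a time, starting from the right. Each new factor commutes with the remaining
ones, so the total error is $O(\sqrt{\theta_i})\int|u||\tilde f(u)|\,du$.
\end{proof}

Let $a(\psi)$ be a smooth function on $\Gamma$ with values in operators on $A$. Applying
Lemma \ref{lift} to its entries gives an operator $\hat a$ on $A_i\A_i$, which we call a
\emph{lift} of $a$. A constant function is its own lift. A product of lifts is a lift of
the product, since for scalar functions
$\hat f_1\hat f_2\Psi\approx\hat f_1f_2\Psi=f_2\hat f_1\Psi\approx f_2f_1\Psi$.

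Let $\lambda_j$ be the squared Schmidt coefficients of $\Psi$. Matrix elements are taken
in its Schmidt bases.

\begin{lemma}\label{freq}
If $[K_\psi,a(\psi)]=w\,a(\psi)$ on $\Gamma$ for a constant $w$, then
\[
\sum_{j,k}|\hat a_{jk}|^2\,\frac{(\lambda_j-e^{-w}\lambda_k)^2}{\lambda_j+\lambda_k}
\lesssim\theta_i .
\]
\end{lemma}

\begin{proof}
Each $\psi\in\Gamma$ has an invertible matrix, so the equation $b(\psi)\psi=a(\psi)\psi$
defines a smooth function $b$ with values in operators on $B$. In the Schmidt bases of
$\psi$, the hypothesis gives $a^*\psi=e^{-w}b^*\psi$. Let $\hat b$ be a lift of $b$ on
Bob's side. Then $(\hat a-\hat b)\Psi$ and $(\hat a^*-e^{-w}\hat b^*)\Psi$ have norm
$O(\sqrt{\theta_i})$. In other words, the arrays
\[
u_{jk}=\hat a_{jk}\sqrt{\lambda_k}-\hat b_{kj}\sqrt{\lambda_j},\qquad
v_{jk}=\hat a_{jk}\sqrt{\lambda_j}-e^{-w}\hat b_{kj}\sqrt{\lambda_k}
\]
have $\ell_2$-norm $O(\sqrt{\theta_i})$. It remains to note that
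$\hat a_{jk}(\lambda_j-e^{-w}\lambda_k)=\sqrt{\lambda_j}\,v_{jk}-e^{-w}\sqrt{\lambda_k}\,u_{jk}$.
\end{proof}

Put $\nu=\ln(p_+/p_-)>0$. The two parts of the next proposition lead to the exponents
$1/2$ and $1/4$.

\begin{proposition}\label{spec}
Let $0<t\le1$.\smallskip

\emph{A)} Fix a smooth function $V(\psi)=\sum_{l=1}^4a_l(\psi)\otimes b_l$ on $\Gamma$
with constant $b_l$. Let $H=\sum_iH_i$, where $H_i=\sum_l\hat a_l\otimes b_l$ is formed
from lifts at the $i$-th pair. Put
$v=\frac1n\sum_i\EE\langle\psi_i|[K_{\psi_i},V(\psi_i)]|\psi_i\rangle$. Then
\[
|v|\lesssim\sqrt\theta+\frac{\|H\|_\Psi}{nt}+\bigl(1-|\varphi(t)|\bigr)^{1/4}+t .
\]

\emph{B)} $\;|\varphi(t)|\,|1-e^{\ii t\nu}|\lesssim\sqrt{\theta+1/n}$.
\end{proposition}

\begin{proof}
A) Put $\Omega_{jk}=\ln(\lambda_k/\lambda_j)$. For any operators $a$ of Alice and $b$ of
Bob,
\[
\langle a\otimes b\rangle=\sum_{j,k}\sqrt{\lambda_j\lambda_k}\,a_{jk}b_{jk},\qquad
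[K,a]_{jk}=\Omega_{jk}a_{jk},\qquad
\sum_{j,k}(\lambda_j+\lambda_k)|a_{jk}|^2\le\|a\|_\Psi^2 ,
\]
and the last bound holds for $b$ as well. The inequality $\sqrt{xy}\,|\ln(x/y)|\le|x-y|$
gives $|\langle[K,a\otimes b]\rangle|\le\|a\|_\Psi\|b\|_\Psi$. For $\hat a$ as in Lemma
\ref{freq}, the same inequality and Cauchy--Schwarz give
\[
\bigl|\langle[K,\hat a\otimes b]\rangle-w\langle\hat a\otimes b\rangle\bigr|
\le e^{w/2}\sum_{j,k}|\hat a_{jk}||b_{jk}|\,|\lambda_j-e^{-w}\lambda_k|
\lesssim\sqrt{\theta_i}\,\|b\| .
\]
Each $a_l$ is a sum of three smooth functions as in Lemma \ref{freq}, with
$w=0,\pm\nu$. Also,
$\langle\hat a\otimes b_l\rangle=\EE\langle\psi_i|a(\psi_i)\otimes b_l|\psi_i\rangle+O(\sqrt{\theta_i})$.
Summing over $l$ and $i$ we obtain
\begin{equation}\label{vel}
\tfrac1n\langle[K,H]\rangle=v+O(\sqrt\theta).
\end{equation}

Let $U$ be $e^{\ii tK}$ times a phase, chosen so that $\langle U\rangle=|\varphi(t)|$.
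Its eigenvalues $z_j$ satisfy $\sum_k\lambda_k|z_k-1|^2=2(1-|\varphi(t)|)$ and
\[
|z_j-z_k-\ii t\Omega_{jk}|\le t|\Omega_{jk}||z_k-1|+t^2\Omega_{jk}^2/2 .
\]
Let $a,b$ be contractions and $\pi_{jk}=\sqrt{\lambda_j\lambda_k}\,|a_{jk}b_{jk}|$. Since
$\sqrt{\lambda_j\lambda_k}\,\Omega_{jk}^2\le4(\lambda_j+\lambda_k)$, we have
$\sum\pi_{jk}\Omega_{jk}^2\lesssim1$. Moreover,
\[
\sum\pi_{jk}|z_k-1|^2\le2\Bigl(\sum\lambda_k|a_{jk}|^2|z_k-1|^2\Bigr)^{1/2}
\Bigl(\sum\lambda_j|b_{jk}|^2\Bigr)^{1/2}\lesssim\bigl(1-|\varphi(t)|\bigr)^{1/2}.
\]
One more use of Cauchy--Schwarz yields
\[
\bigl|\langle[U,H]\rangle-\ii t\langle[K,H]\rangle\bigr|
\lesssim nt\bigl(1-|\varphi(t)|\bigr)^{1/4}+nt^2 .
\]
Since $|\langle[U,H]\rangle|\le\|H\|_\Psi$, this and (\ref{vel}) prove A.\smallskip

B) Let $\Pi^\pm(\psi)$ be the eigenprojectors of $\psi_A$ for $p_\pm$, and let
$\Pi_i^\pm=\Pi^\pm(\psi_i)$ act on $A_i$. The functions $a_l=\Pi^-\sigma_l\Pi^+$,
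$l=1,2,3$, satisfy the hypothesis of Lemma \ref{freq} with $w=\nu$. They also satisfy
$\sum_la_l^*a_l=2\Pi^+$ and $\sum_la_la_l^*=2\Pi^-$. The function $x^{1-\ii t}$ has
Lipschitz constant at most $\sqrt2$ on $[0,\infty)$. So for $a=a_l$, by Lemma \ref{freq}
and Cauchy--Schwarz,
\[
\bigl|\langle e^{\ii tK}\hat a\hat a^*\rangle
-e^{-\nu(1-\ii t)}\langle e^{\ii tK}\hat a^*\hat a\rangle\bigr|
\le\sum_{j,k}|\hat a_{jk}|^2\bigl|\lambda_j^{1-\ii t}-(e^{-\nu}\lambda_k)^{1-\ii t}\bigr|
\lesssim\sqrt{\theta_i}.
\]
Summing over $l$ gives
\begin{equation}\label{bal}
p_+\langle e^{\ii tK}\Pi_i^-\rangle
=p_-e^{\ii t\nu}\langle e^{\ii tK}\Pi_i^+\rangle+O(\sqrt{\theta_i}).
\end{equation}
Put $\xi_i=\Pi_i^+-p_+=p_--\Pi_i^-$. Claim B follows by averaging (\ref{bal}) over $i$,
once we show that
\begin{equation}\label{lln}
\Bigl\|\sum_i\xi_i\Psi\Bigr\|\lesssim\sqrt n+n\sqrt\theta .
\end{equation}
Let $\hat\xi_i$ be the Hermitian part of a lift of $\xi_i$. The operator
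$G_i=\sum_{j>i}\hat\xi_j$ acts on $\A_i$, so (\ref{star}) gives
$|\langle G_i\hat\xi_i\rangle|\lesssim\sqrt{\theta_i}\,\|G_i\Psi\|$. Hence
\[
\|G_{i-1}\Psi\|^2-\|G_i\Psi\|^2\lesssim1+\sqrt{\theta_i}\,\|G_i\Psi\| .
\]
Thus $m=\max_i\|G_i\Psi\|$ satisfies $m^2\lesssim n+mn\sqrt\theta$. Since
$\|(G_0-\sum_i\xi_i)\Psi\|\lesssim n\sqrt\theta$, this proves (\ref{lln}).
\end{proof}

\section{Lower bounds and their corollaries}

As in \cite{HL,HW}, little communication forces a narrow Schmidt spectrum. We use this
fact in the following form.

\begin{lemma}\label{prot}
Suppose that a dilution protocol with $q$ Bell pairs and $c$ bits has error at most
$\eps$, where $\eps$ is sufficiently small and $n\ge1/\eps$. Let $T$ be a Hermitian
contraction on $\HH_{AB}^{\otimes n}$ with $\Tr\rho^{\otimes n}(I-T)^2\le4\eps$. Then
there is a unit vector $\Theta\in\HH_{AB}^{\otimes n}\otimes\HH_{A'B'}$ of Schmidt rank
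at most $2^q$ with $\|T\Theta\|\ge1/2$, such that $\Psi=T\Theta/\|T\Theta\|$ satisfies
\[
\|\Psi-\Theta\|+\|\bar\varrho-\rho\|_1\lesssim\sqrt\eps,\qquad
1-|\varphi(t)|\lesssim\sqrt\eps+t(c+1)\quad(0\le t\le1).
\]
\end{lemma}

\begin{proof}
Fix the shared randomness and purify the local operations. Each of the at most $2^c$
transcripts $m$ applies a product of two contractions to the Bell pairs. Let
$\sqrt{p_m}\,\Theta_m$ be the result, with $\|\Theta_m\|=1$. Then $\Theta_m$ has Schmidt
rank at most $2^q$ and squared Schmidt coefficients at most $2^{-q}/p_m$. So the
observable $X=K_{\Theta_m}-q\ln2$ satisfies $X\ge\ln p_m$ in the state $\Theta_m$, and
the mean of $e^X$ is at most $1$. Hence the mean of $|X|$ is at most $1-\ln p_m$, whose
average over $m$ is at most $c+1$.

Averaged over $m$ and the shared randomness, $\|(I-T)\Theta_m\|^2$ is at most $8\eps$.
For a two-qubit observable $V$ with $\|V\|\le1$, the operator
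$(\frac1n\sum_iV_i-\Tr V\rho)^2$ has mean $O(1/n+\eps)$ in the output state. Let $V$ run
over a basis. By Markov's inequality, some $\Theta=\Theta_m$ obeys all these bounds up to
a constant factor. This gives the claims, with the bound $O(t(c+1))$ for $1-|\varphi(t)|$
computed for $\Theta$.

Finally, $\varphi(t)=\sum_j\lambda_j^{1-\ii t}$. The ordered spectra of Alice's marginals
of $\Psi$ and $\Theta$ differ by $O(\sqrt\eps)$ in $\ell_1$. So passing to $\Psi$ changes
$\varphi(t)$ by $O(\sqrt\eps)$.
\end{proof}

If $\Psi\in\HH_0^{\otimes n}\otimes\HH_{A'B'}$, we can make its matrix invertible, as
Section 5 requires. Pad the ancillas to equal dimension, add an arbitrarily small multiple
of the identity matrix, and normalize. This preserves the support condition and changes
$E(\Psi)$, $\bar\varrho$, $\varphi$ and the norms $\|G\Psi\|$ by arbitrarily little. We do
this after making the Schmidt rank estimates below.

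In case (I) we take for $T$ a Chebyshev filter, a device familiar from area laws
\cite{AKLV}. Let $k$ be the largest odd integer not exceeding $\sqrt{\eps n}$. The formula
$f(\sin\vartheta)=\sin k\vartheta/(k\sin\vartheta)$ defines a polynomial of degree $k-1$.
On $[-1,1]$ it satisfies $|f|\le1$, $|xf(x)|\le1/k$ and $1-f(x)\le2k^2x^2$. Let $V$ be a
two-qubit observable with $\|V\|=1$ and $\Tr V\rho=0$. Then
\begin{equation}\label{filter}
T=f\Bigl(\frac1n\sum_iV_i\Bigr)\quad\textrm{is admissible in Lemma \ref{prot}, and}\quad
\Bigl\|\sum_iV_i\Psi\Bigr\|\le\frac{2n}k\lesssim\sqrt{n/\eps}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}A]
By the hypothesis, we are in one of the following situations:
\begin{equation}\label{bad}
\textrm{case (I) with }[\Lambda,\rho]\ne0,\qquad\textrm{or}\qquad\textrm{case (II)}.
\end{equation}
Only (\ref{bad}) will be used. Take a protocol with error $\eps$ and $\Delta=\delta n$,
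where $\delta\le1$. We choose $T$ in Lemma \ref{prot} and $V$ in Proposition \ref{spec}A
so that
\begin{equation}\label{goal}
\|H\|_\Psi\lesssim\sqrt{n/\eps},\qquad|v|\ge v_0-O(\sqrt\theta+\sqrt\eps),
\end{equation}
where $v_0>0$ depends only on $\rho$. Note that $\frac1n\sum_i\EE\psi_i$ is within
$O(\sqrt\theta+\sqrt\eps)$ of $\rho$.\smallskip

\textbf{Case (I).} Take the constant function $V=\ii[\Lambda,\rho]/\|[\Lambda,\rho]\|$ and
the filter (\ref{filter}). Then $H=\sum_iV_i$ obeys the first bound in (\ref{goal}). By
Lemma \ref{EL}, $\langle\psi|[K_\psi,V]|\psi\rangle=\langle\psi|[\Lambda,V]|\psi\rangle$ on
$\Gamma$. So the second bound holds with
\[
v_0=|\Tr\rho[\Lambda,V]|=\|[\Lambda,\rho]\|_2^2/\|[\Lambda,\rho]\| .
\]

\textbf{Case (II).} Let $T$ be the projector onto $\HH_0^{\otimes n}$. Put
$z(\psi)=\langle1|K_\psi|0\rangle$ and $V(\psi)=z(\psi)|10\rangle\langle00|$. Then
$H_i=\hat z\otimes|10\rangle\langle00|_i$, with $\hat z$ acting on $\A_i$. Clearly
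$H^*\Psi=0$. For $i<j$, the $i$-th pair is in the state $|10\rangle$ in $H_i\Psi$ and lies
in $\HH_0$ in $H_j\Psi$. So these vectors are orthogonal, and $\|H\Psi\|\lesssim\sqrt n$.
For $\psi\in\Gamma$ with matrix $x$ we have $|z|=\nu|x_{01}x_{11}|/\sqrt{1-C^2}$. Therefore
\[
\langle\psi|[K_\psi,V(\psi)]|\psi\rangle=|z|^2|x_{00}|^2=\kappa^2|x_{01}|^2 ,
\]
and (\ref{goal}) holds with $v_0=\kappa^2\langle01|\rho|01\rangle$.\smallskip

In both cases $\Psi$ and $\Theta$ have Schmidt rank at most $4^n2^q$. Fannes' inequality for
their ordered spectra gives $E(\Psi)\le q\ln2+O(\sqrt\eps\,n)$. Hence
$e(\Psi)/n\lesssim\delta+\sqrt\eps$. Apply Proposition \ref{spec}A with $t=1/(\eps\sqrt n)$
and use Lemma \ref{prot}:
\[
v_0\lesssim\sqrt\theta+\eps^{1/8}+\Bigl(\frac{c+1}{\eps\sqrt n}\Bigr)^{1/4}
+\frac1{\eps\sqrt n}.
\]
By Lemma \ref{theta} we can fix $\eps=\eps_0$ and $\delta$ so small that the first two terms,
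with the implied constant, contribute at most $v_0/2$. Then $c\ge\gamma\sqrt n$ for large
$n$. Smaller errors are covered by monotonicity.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}B]
By Proposition \ref{upper} and the preceding proof, (\ref{bad}) cannot hold. So we are in
case (I). Fix $\eps=\eps_0$ so small that Lemma \ref{prot} gives $|\varphi(t)|\ge1/2$ for
$t=t_0/(c+1)$, where $0<t_0\le\min\{1,1/\nu\}$ depends only on $\rho$.

Use the filter (\ref{filter}) with $V$ proportional to $\Lambda-E_F(\rho)I$. Then
$n\Tr\Lambda\bar\varrho\ge nE_F(\rho)-O(\sqrt n)$. Expanding in Pauli matrices, we write $T$
as a linear combination of at most $(16n)^k$ product operators. So
$E(\Psi)\le q\ln2+k\ln(16n)$, and
\[
e(\Psi)\le\Delta+O(\sqrt n\ln n).
\]
Proposition \ref{spec}B and Lemma \ref{theta} now give
\[
\frac1{(c+1)^2}\lesssim\theta+\frac1n\lesssim\frac{(\Delta+\sqrt n\ln n)\ln n}{n}.
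\]
This is (\ref{trade}). Taking $\Delta=R\sqrt n$ gives $c\ge\gamma n^{1/4}/\ln n$ for large
$n$, after decreasing $\gamma$ if necessary.
\end{proof}

The proof also makes the criterion explicit.

\begin{corollary}\label{expl}
A two-qubit state with $0<C(\rho)<1$ falls under part \emph{B} of Theorem \ref{main} if and
only if $[W_r,\rho]=0$ and $\Tr W_r\rho=C(\rho)$ for some $r>0$ and some local bases. In
particular, in the setting of that theorem:\smallskip

\emph{A)} the exponent is $1/2$ for every such state without a maximally entangled
eigenvector, hence for almost all entangled states, and also for the state $\rho_0$ in
\eqref{rhot};\smallskip

\emph{B)} the exponent is $1/4$ for every mixed entangled Bell-diagonal state, and for the
states $\rho_t$ in \eqref{rhot} with $0<t<1/9$.
\end{corollary}

\begin{proof}
The stated condition makes $\Lambda$ a commuting supporting functional. Conversely, we have
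seen that a commuting supporting functional excludes (\ref{bad}).

The largest eigenvalue of $W_r$ is simple, with eigenvector $\Phi^+$. So the condition makes
$\Phi^+$ an eigenvector of $\rho$. The state $\rho_0$ has no supporting functional by
\cite{HS}. This proves A.

For a Bell-diagonal state, put the largest weight on $\Phi^+$ and take $r=1$, so that
$W_1=2|\Phi^+\rangle\langle\Phi^+|-I$. For $\rho_t$ take $r^4=2t/(1-t)$. Then
$[W_r,\rho_t]=0$ and $\Tr W_r\rho_t=\frac{1-t}2-\sqrt{2t(1-t)}$. For $t<1/9$ this number is
positive and equals $C(\rho_t)$ \cite{HS}.
\end{proof}

\begin{remark}
Part B of Theorem \ref{main} leaves a gap of a factor $\ln n$. Its lower bound also depends
on the tight entanglement budget: (\ref{trade}) says nothing when $\Delta$ is proportional to
$n$, and we do not know the order of the cost in that regime. The upper bounds hold in all
finite dimensions, but the lower bounds are proved only for two qubits.
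\end{remark}

\begin{thebibliography}{99}

\bibitem{AF} G.~Adesso, K.~Fang, ``Entanglement cost of all qubit-qudit states'',
arXiv:2612.26557.

\bibitem{AlF} R.~Alicki, M.~Fannes, ``Continuity of quantum conditional information'',
J. Phys. A \textbf{37}, L55 (2004).

\bibitem{AKLV} I.~Arad, A.~Kitaev, Z.~Landau, U.~Vazirani, ``An area law and sub-exponential
algorithm for 1D systems'', arXiv:1301.1162.

\bibitem{BDSW} C.H.~Bennett, D.P.~DiVincenzo, J.A.~Smolin, W.K.~Wootters, ``Mixed-state
entanglement and quantum error correction'', Phys. Rev. A \textbf{54}, 3824 (1996).

\bibitem{CH} M.~Coudron, A.W.~Harrow, ``Universality of EPR pairs in entanglement-assisted
communication complexity, and the communication cost of state conversion'', arXiv:1902.07699.

\bibitem{Dong} D.-D.~Dong, X.-K.~Song, L.~Ye, G.~Adesso, D.~Wang, ``Entanglement cost of an
arbitrary state of two qubits'', arXiv:2611.40180.

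\bibitem{FC} C.A.~Fuchs, C.M.~Caves, ``Mathematical techniques for quantum communication
theory'', Open Syst. Inf. Dyn. \textbf{3}, 345 (1995).

\bibitem{HL} A.W.~Harrow, H.-K.~Lo, ``A tight lower bound on the classical communication cost
of entanglement dilution'', IEEE Trans. Inf. Theory \textbf{50}, 319 (2004).

\bibitem{HHT} P.M.~Hayden, M.~Horodecki, B.M.~Terhal, ``The asymptotic entanglement cost of
preparing a quantum state'', J. Phys. A \textbf{34}, 6891 (2001).

\bibitem{HW} P.~Hayden, A.~Winter, ``Communication cost of entanglement transformations'',
Phys. Rev. A \textbf{67}, 012326 (2003).

\bibitem{HS} A.S.~Holevo, M.E.~Shirokov, ``On supporting affine functionals for Entanglement of
Formation'', arXiv:2608.27363.

\bibitem{LR} A.~Lesniewski, M.B.~Ruskai, ``Monotone Riemannian metrics and relative entropy on
noncommutative probability spaces'', J. Math. Phys. \textbf{40}, 5702 (1999).

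\bibitem{Lin} D.~Lin, ``Entanglement cost of every two-qubit state'', Hexagon 2612.00490 (2026).

\bibitem{LP} H.-K.~Lo, S.~Popescu, ``Classical communication cost of entanglement manipulation:
is entanglement an interconvertible resource?'', Phys. Rev. Lett. \textbf{83}, 1459 (1999).

\bibitem{SZ} W.~Song, X.-L.~Zong, ``Supporting functionals and singular boundary geometry of
two-qubit entanglement of formation'', arXiv:2609.31097.

\bibitem{Tang} Z.~Tang, C.~Zhu, G.~Bai, X.~Wang, ``Classical capacity and entanglement cost of
the amplitude damping channel'', arXiv:2609.28592.

\bibitem{THLD} B.M.~Terhal, M.~Horodecki, D.W.~Leung, D.P.~DiVincenzo, ``The entanglement of
purification'', J. Math. Phys. \textbf{43}, 4286 (2002).

\bibitem{VDD} F.~Verstraete, J.~Dehaene, B.~De Moor, ``Local filtering operations on two
qubits'', Phys. Rev. A \textbf{64}, 010101 (2001).

\bibitem{Wilde} M.M.~Wilde, \emph{Quantum Information Theory}, Cambridge University Press, 2013.

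\bibitem{W} W.K.~Wootters, ``Entanglement of formation of an arbitrary state of two qubits'',
Phys. Rev. Lett. \textbf{80}, 2245 (1998).

\end{thebibliography}

\end{document}
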